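# A Complexity Dichotomy for Semi-Supervised Learning with the Power Mean Laplacian

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for which matrix means semi-supervised learning on a multilayer graph is as cheap as on a single graph. For the power mean Laplacian $L_p$ with diagonal shift $\varepsilon$, we show that the system $(I+\lambda L_p)f=Y$ can be solved in nearly linear time if $p\in[0,1]$, and with two layers also if $p\in[-1,0)$. In every other case it is as hard as solving arbitrary sparse linear systems. For negative $p$, hardness holds already with one labeled node, constant accuracy, and a system matrix of condition number at most two. Moreover, if $\delta$ is the distance from $p$ to the easy interval, we solve the system in time $\tilde O(m\varepsilon^{-\delta/2})$ on graphs with $m$ edges. Any smaller exponent would improve on the conjugate gradient method for general sparse systems.

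## 1 Introduction

Graph-based semi-supervised learning (SSL) extends a few given labels to all nodes of a graph, typically by minimizing a squared loss plus a Laplacian regularizer [1]. The minimizer solves a Laplacian system, and such systems can be solved in nearly linear time even when they are badly conditioned [2].

For several graphs, or layers, on the same nodes, Mercado, Tudisco and Hein [3] regularize with the power mean Laplacian $L_p$ of [4]. Their analysis under a stochastic block model favors small values of $p$. For negative integers $p$ they solve the resulting system by contour integrals and nested Krylov iterations, and they express the cost as the number of edges times a product of iteration counts. Krylov methods are also used in [5]. To our knowledge, it has not been asked whether a mean of Laplacians inherits the fast solvability of a single Laplacian.

In this paper we answer this question for every $p$ and every number of layers. All means between the geometric and the arithmetic mean admit a nearly linear time solver. The harmonic mean admits one for two layers, whereas for three layers it is as hard as general sparse linear systems. All means with $|p|>1$ are hard already for two layers. We also determine the dependence on the diagonal shift in the hard cases, assuming that conjugate gradients cannot be improved in general. Finally, we show that hardness persists for $p\to-\infty$ with the shift used in [3], and when only the predicted classes are required.

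The closest algorithmic results concern one matrix: its powers with $|p|\le1$ can be factored in nearly linear time if it is a shifted Laplacian [6], and it can be inverted in nearly linear time if it is a symmetric M-matrix [7]. The closest hardness results are those of Kyng and Zhang [8], who reduce general systems to two-commodity Laplacians and trusses. Their reductions need high accuracy and lose polynomial factors in the condition number. Ours needs constant accuracy and loses only logarithmic factors, which is what makes the exponents match. We borrow binary expansions of coefficients from [8], and the use of kernel projections with a search for the norm of the solution from Dalzell's quantum solver [9].

## 2 The Power Mean Laplacian

Consider $T\ge2$ layers on $n$ nodes, with symmetric nonnegative adjacency matrices $W^{(t)}$ and positive degrees. Loops are allowed. Let $m$ be the total number of nonzero entries, let $D^{(t)}$ be the degree matrices, and put
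$$L^{(t)}_{\rm sym}=I-(D^{(t)})^{-1/2}W^{(t)}(D^{(t)})^{-1/2},\qquad A_t=L^{(t)}_{\rm sym}+\varepsilon I .$$
The **power mean Laplacian** is
$$L_p=S_p^{1/p},\quad S_p=\frac1T\sum_{t=1}^TA_t^p\quad(p\ne0),\qquad L_0=\exp\Big(\frac1T\sum_{t=1}^T\log A_t\Big).$$
The values $p=-1,0,1$ give the harmonic, geometric and arithmetic means. Unless stated otherwise, $\varepsilon\in(0,1]$. In [3] no shift is used for $p>0$, and we treat that convention at the end of Appendix B.

## 3 Multilayer Semi-Supervised Learning as a Computational Problem

If $Y\in\{0,1\}^n$ marks the labeled nodes of a class, the scores of that class are
$$f=(I+\lambda L_p)^{-1}Y,\tag{1}$$
and each unlabeled node is assigned the class with the largest score [3]. We compare two problems. All norms are Euclidean or spectral.

- **SSL$(p,T)$.** Given the layers, $\varepsilon$, $\lambda>0$, $Y$ and an accuracy $\tau\in(0,1)$, find $\tilde f$ with $\|\tilde f-f\|\le\tau\|Y\|$.
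- **SLS (sparse linear systems).** Given $M\in\mathbb R^{N\times N}$ with at most three nonzeros per row and column, with $\|M\|\le1$ and $\|M^{-1}\|\le\kappa$, and given $b$ and $\tau$, find $\tilde x$ with $\|\tilde x-M^{-1}b\|\le\tau\|M^{-1}b\|$.

We count operations on real numbers and allow randomization. The notation $\tilde O$ hides powers of $\log(m/\varepsilon\tau)$, respectively $\log(N\kappa/\tau)$, and constants depending on $p$ and $T$.

The restriction to three nonzeros is a standard normalization. Given a matrix with $z$ nonzeros and at most $d$ per row and column, give each nonzero its own copy of the corresponding unknown, chain the copies by equalities, and sum each row through a chain of partial sums. After scaling, this is an SLS instance of order $2z$ whose condition number is larger by a factor $d^{O(1)}$.

Conjugate gradients on the normal equations solve SLS in time $\tilde O(N\kappa)$. For general matrices accessed through matrix-vector products, the linear dependence on $\kappa$ is optimal [10]. We know of no algorithm for SLS that runs in time $\tilde O(N\kappa^\gamma)$ with $\gamma<1$.

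## 4 Complexity as a Function of the Power Parameter

Define
$$\mathcal I_2=[-1,1],\qquad\mathcal I_T=[0,1]\ \ (T\ge3),\qquad\delta=\operatorname{dist}(p,\mathcal I_T).$$
We first fix $p$. We then consider the limit $p\to-\infty$ and the task of predicting classes only.

### 4.1 Fixed Power Parameter

**Theorem 1.** *For every real $p$ and every $T\ge2$, SSL$(p,T)$ can be solved in expected time $\tilde O(m\,\varepsilon^{-\delta/2})$, uniformly in $\lambda$.*

| | $p<-1$ | $-1\le p<0$ | $0\le p\le1$ | $p>1$ |
|---|---|---|---|---|
| $T=2$ | $m\varepsilon^{(p+1)/2}$ | $m$ | $m$ | $m\varepsilon^{(1-p)/2}$ |
| $T\ge3$ | $m\varepsilon^{p/2}$ | $m\varepsilon^{p/2}$ | $m$ | $m\varepsilon^{(1-p)/2}$ |

Table 1: Particular cases of Theorem 1, up to logarithmic factors.

The scheme of [3] runs a Krylov method on shifts of $S_p$, for which the standard worst-case bound is of order $\varepsilon^{-|p|/2}$ iterations. For two layers Theorem 1 saves a factor $\varepsilon^{-1/2}$. It also covers the geometric mean, which that scheme leaves aside and for which [3] uses $\varepsilon=10^{-6}$. The next theorem gives the matching lower bound.

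**Theorem 2.** *There is an absolute constant $\tau_0>0$ such that the following holds whenever $p\notin\mathcal I_T$. Every instance of SLS can be solved with $\tilde O(N)$ operations and $\tilde O(1)$ calls to SSL$(p,T)$, in which*
$$m=\tilde O(N),\qquad\varepsilon^{-\delta/2}=\tilde O(\kappa),\qquad\tau=\tau_0 .$$
*Moreover, in these calls:*

- *only one node is labeled, and every connected component of every layer has at most six nodes;*
- *if $p<0$, then $\lambda=1$ and $I+L_p$ has condition number at most $2$;*
- *if $p<0$ and $T\ge3$, every layer is an unweighted disjoint union of cliques with loops.*

Thus each layer alone is trivial, and for $p<0$ the system is well conditioned. The difficulty lies in taking the mean. For $p<0$ our instances make $L_p$ close to the projector onto an intersection of eigenspaces of the layers, and this intersection encodes $M^{-1}b$. Together, the two theorems give the following classification.

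**Corollary 1.** *Let $a\ge1$ and $\gamma\ge0$.*

- *If $p\in\mathcal I_T$, then SSL$(p,T)$ can be solved in time $\tilde O(m)$.*
- *If $p\notin\mathcal I_T$, then SSL$(p,T)$ can be solved in time $\tilde O(m^a)$ if and only if SLS can be solved in time $\tilde O(N^a)$.*
- *If $p\notin\mathcal I_T$ and SSL$(p,T)$ can be solved in time $\tilde O(m\varepsilon^{-\gamma\delta/2})$, then SLS can be solved in time $\tilde O(N\kappa^\gamma)$.*

Hence no exponent in Table 1 can be lowered unless SLS can be solved polynomially faster in $\kappa$ than by conjugate gradients. These lower bounds are worst-case reductions, and we claim no unconditional lower bound.

### 4.2 The Limit $p\to-\infty$ and Class Predictions

In [3] the shift for negative $p$ is $\varepsilon=\log_{10}(1+|p|)+10^{-6}$. For fixed $p$ this is a constant, so the cost is nearly linear in $m$. However, the strongest robustness guarantee of [3] holds in the limit $p\to-\infty$. The next corollary shows that approaching this limit is expensive even with the growing shift.

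**Corollary 2.** *Fix $T\ge2$, and let $\lambda=1$ and $\varepsilon=\log_{10}(1+|p|)+10^{-6}$. If (1) can be computed to accuracy $\tau$ for all negative integers $p$ in time $m\cdot\operatorname{poly}(|p|,1/\tau,\log m)$, then SLS can be solved in time $\tilde O(N)$.*

A classifier only needs to know which score is largest. This does not remove the difficulty.

**Corollary 3.** *Let $p\notin\mathcal I_T$ and $a\ge1$, and consider two classes with one labeled node each. Suppose that an algorithm returns, in time $\tilde O(m^a)$, the predicted class of every unlabeled node whose two scores differ by at least $\tau$. Then SLS can be solved in time $\tilde O(N^a)$.*

## 5 A Numerical Method for the System $(I+\lambda L_p)f=Y$

We now outline the method behind Theorem 1. A *Stieltjes matrix* is a positive definite matrix with nonpositive off-diagonal entries. The method never forms $L_p$ and only solves sparse Stieltjes systems. It has three steps.

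1. Products with $\log A_t$ and $A_t^p$, and hence with $S_p$, are computed from solves with $A_t+sI$.
2. Systems in $S_p+sI$ are preconditioned by an electrical network that contains $O(\log(1/\varepsilon))$ copies of each layer. The network is a coarse discretization of the integral formula for fractional powers [11]. For $p>0$ the layers are connected in parallel. For $p<0$ they are connected in series, and with two layers a change of sign makes the resulting matrix Stieltjes. The same change of sign turns regression with two-way fixed effects into a Laplacian system [12]. With more layers and $p<0$ we do not precondition.
3. These solves give products with $\log L_p$. The solution is approximated by a polynomial in $\log L_p$ of polylogarithmic degree, applied to $Y$.

We have not optimized the logarithmic factors or tested the method numerically.

# Appendices

The proofs are arranged as follows:

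- Appendix A collects auxiliary results.
- Appendix B proves Theorem 1.
- Appendix C encodes a linear system in the kernel of a 0/1 matrix.
- Appendix D proves Theorem 2.
- Appendices E, F and G prove the three corollaries.

## A Auxiliary Results

In the upper bounds, a quantity is *polynomial* if it is at most a fixed power of $m/(\varepsilon\tau)$. A positive definite matrix is *tame* if its eigenvalues and their reciprocals are polynomial. A matrix $X$ *can be applied in time $w$* if, whenever $1/\eta$ is polynomial, any product $Xv$ can be computed with error at most $\eta\|v\|$ in expected time $\tilde O(w)$. We always take $w$ at least the order of $X$.

**Theorem 3** ([2]). *Let $H$ be positive definite and diagonally dominant, with $z$ nonzeros. Given $v$ and $\eta\le1/2$, one can compute $x$ with $\|x-H^{-1}v\|_H\le\eta\|H^{-1}v\|_H$ in expected time $O(z\log^{O(1)}(2z)\log(1/\eta))$. Here $\|x\|_H^2=x^THx$.*

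The following lemma collects standard facts on matrix functions.

**Lemma 1.** *Let $X$ and $Z$ be tame.*

*(a) If $X$ and $Z^{-1}$ can be applied in time $w$, and $Z\preceq X\preceq KZ$ with $K$ polynomial, then $X^{-1}$ can be applied in time $w\sqrt K$.*

*(b) If $(X+sI)^{-1}$ can be applied in time $w$ whenever $s$ and $1/s$ are polynomial, then so can $\log X$.*

*(c) If $\log X$ can be applied in time $w$, then so can $X^r$ for fixed real $r$, and $(I+\lambda X)^{-1}$ for every $\lambda>0$.*

*Proof.* Let $R$ be self-adjoint in some inner product, with spectrum in $[-1,1]$. Let $\varphi$ be a polynomial of degree $k$, bounded by $\Gamma$ on $[-1,1]$. The Chebyshev recurrence evaluates $\varphi(R)v$ with $k$ products. An error in one product is later multiplied by second-kind Chebyshev polynomials in $R$, of norm at most $k$. The Chebyshev coefficients of $\varphi$ are at most $2\Gamma$. Hence errors are amplified by $O(\Gamma k^3)$, and polynomially accurate products suffice.

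(a) The matrix $Z^{-1}X$ is self-adjoint for the inner product given by $Z$, with spectrum in $[1,K]$. On this interval $1/x$ is approximated within $\eta$ in degree $O(\sqrt K\log(K/\eta))$. Now use $X^{-1}=(Z^{-1}X)^{-1}Z^{-1}$. Changing norms costs a polynomial factor in accuracy.

(b) Let $s_j=2^js_0$, with $s_0\le\eta\lambda_{\min}(X)$ and $s_k\ge\lambda_{\max}(X)/\eta$ for some $k=\tilde O(1)$. Then
$$\log(x+s_0)=\log(x+s_k)-\sum_{j=1}^k\sum_{i\ge1}\frac1i\Big(\frac{s_{j-1}}{x+s_j}\Big)^i .$$
On the spectrum of $X$, the two logarithms are within $\eta$ of $\log x$ and $\log s_k$. Each ratio is at most $1/2$, so each series can be cut after $\tilde O(1)$ terms.

(c) The spectrum of $\log X$ lies in an interval of length $\tilde O(1)$. Within distance $1$ of this interval, the functions $e^{ru}$ and $1/(1+\lambda e^u)$ are analytic. The first is polynomially bounded there. The second is bounded by $1$, because $\operatorname{Re}e^u>0$. By Bernstein's theorem [13, Thm. 8.2], both are approximated within $\eta$ in degree $\tilde O(1)$. ∎

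The next lemma is due to [7]. We recall the argument.

**Lemma 2.** *The inverse of a tame Stieltjes matrix $H$ with $z$ nonzeros can be applied in time $z$.*

*Proof.* Let $s_0\ge\|H\|$, $s_j=2^{-j}s_0$ and $H_j=H+s_jI$. Lemma 1(a) with $Z=s_0I$ handles $H_0$. Given a solver for $H_j$, use Lemma 1(a) to find $v$ with $H_{j+1}v\ge\frac12\mathbf 1$ entrywise. Inverses of Stieltjes matrices are nonnegative, so $v>0$. Hence $\operatorname{diag}(v)H_{j+1}\operatorname{diag}(v)$ is diagonally dominant, and Theorem 3 gives a solver for $H_{j+1}$ that no longer calls the previous one. After $\tilde O(1)$ steps we have $s_j\le\lambda_{\min}(H)$, and Lemma 1(a) handles $H$. ∎

The following consequence of the block inversion formula lets us add auxiliary unknowns.

**Lemma 3.** *Let $\|E^{-1}\|,\|X'\|,\|X''\|\le\Gamma$ with $\Gamma\ge1$, and let $\Sigma=X-X'E^{-1}X''$ be invertible. Then the inverse of $\left(\begin{smallmatrix}X&X'\\X''&E\end{smallmatrix}\right)$ has upper left block $\Sigma^{-1}$ and norm $O(\Gamma^4(1+\|\Sigma^{-1}\|))$.*

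The last two lemmas are used for the lower bounds.

**Lemma 4.** *Let $P,Q$ be orthogonal projectors, and let $\Pi$ project onto $\ker P\cap\operatorname{ran}Q$. Let $s\in(0,1]$, and suppose that $\|Pw\|\ge s\|w\|$ for all $w\in\operatorname{ran}Q\cap\ker\Pi$. Then $P+I-Q\succeq\frac{s^2}5(I-\Pi)$.*

*Proof.* Both sides annihilate $\operatorname{ran}\Pi$. If $\Pi w=0$, then $\Pi Qw=0$, so $s\|Qw\|\le\|PQw\|\le\|Pw\|+\|(I-Q)w\|$. Hence $s\|w\|\le\|Pw\|+2\|(I-Q)w\|$, and Cauchy–Schwarz finishes the proof. ∎

Part (a) of the next lemma is a quantitative special case of Kato's limit theorem for power means [14].

**Lemma 5.** *Let $H_1,\dots,H_T$ be symmetric with spectra in $[0,\theta]\cup\{1\}$, where $0\le\theta<1$. Let $\Pi_t$ project onto the eigenspace of $H_t$ for the eigenvalue $1$. Let $\varepsilon>0$, let $L_p$ be the power mean of the $H_t+\varepsilon I$, and let $\Phi=(I+\lambda L_p)^{-1}$. Put $G=\sum_t(I-\Pi_t)$ if $p<0$, and $G=\sum_t\Pi_t$ if $p>1$. Let $\Pi$ project onto $\ker G$, and suppose $G\succeq g(I-\Pi)$ with $0<g\le T$.*

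*(a) If $p<0$ and $\lambda=1$, then*
$$\big\|(2+\varepsilon)\big(I-(1+\varepsilon)\Phi\big)-\Pi\big\|\le2\Delta,\qquad\Delta=(\varepsilon+\theta)(T/g)^{1/|p|}-\varepsilon .$$

*(b) If $p>1$, $\mu=(g/T)^{1/p}$ and $\lambda=(\mu(\varepsilon+\theta))^{-1/2}$, then $\|\Phi-\Pi\|\le2((\varepsilon+\theta)/\mu)^{1/4}$.*

*Proof.* (a) On $\operatorname{ran}\Pi$ every $H_t$ is the identity, so $L_p=(1+\varepsilon)I$ there. The orthogonal complement is invariant under every $H_t$. Since $(H_t+\varepsilon I)^p\succeq(\varepsilon+\theta)^p(I-\Pi_t)$, the eigenvalues of $S_p$ on the complement lie between $(g/T)(\varepsilon+\theta)^p$ and $\varepsilon^p$. Hence $0\preceq L_p-\varepsilon I-\Pi\preceq\Delta I$. By the resolvent identity, $\Phi$ is within $\Delta/(1+\varepsilon)^2$ of
$$\big((1+\varepsilon)I+\Pi\big)^{-1}=\frac I{1+\varepsilon}-\frac\Pi{(1+\varepsilon)(2+\varepsilon)} .$$
Multiplying by $(1+\varepsilon)(2+\varepsilon)$ gives the claim.

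(b) Let $v\in\operatorname{ran}\Pi$ be a unit vector. All $\Pi_tv$ vanish, so $v^TS_pv\le(\varepsilon+\theta)^p$. Jensen's inequality gives $v^TL_pv\le\varepsilon+\theta$. As $0\preceq\Phi\preceq I$,
$$\|(I-\Phi)v\|^2\le v^T(I-\Phi)v\le\lambda(\varepsilon+\theta).$$
Next, $S_p\succeq G/T\succeq\mu^p(I-\Pi)$. The function $x^{1/p}$ is operator monotone by the Löwner–Heinz theorem, so $L_p\succeq\mu(I-\Pi)$. Thus every unit vector $v\in\ker\Pi$ satisfies $\|\Phi v\|^2\le v^T\Phi v\le1/(\lambda\mu)$. Both bounds equal $((\varepsilon+\theta)/\mu)^{1/2}$, and $\Phi-\Pi=(\Phi-I)\Pi+\Phi(I-\Pi)$. ∎

## B Proof of Theorem 1

The spectra of the $A_t$ and of $L_p$ lie in $[\varepsilon,3]$. Throughout, $s$ and $1/s$ are polynomial.

**Step 1.** Each $A_t+sI$ is a tame Stieltjes matrix. By Lemmas 2 and 1, the matrices $\log A_t$ and $A_t^p$ can be applied in time $m$. If $p=0$, this gives $\log L_0$ and we go to Step 3. Otherwise it gives $S_p$.

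**Step 2.** We show that $(S_p+sI)^{-1}$ can be applied in time $m\varepsilon^{-\delta/2}$. By Lemma 1(a), it suffices to find a preconditioner $Z_s$ that is within a factor $\tilde O(\varepsilon^{-\delta})$ of $S_p+sI$ and whose inverse can be applied in time $m$.

Let $J=\lceil\log_2(4/\varepsilon)\rceil$ and $\rho_j=2^j\varepsilon$ for $0\le j<J$. For $\beta\in(0,1]$ and $x\in[\varepsilon,3]$,
$$\frac{x^\beta}4\le\sum_j\rho_j^\beta\frac x{x+\rho_j}\le Jx^\beta .\tag{2}$$
Indeed, each term is at most $\rho_j^\beta\min(1,x/\rho_j)\le x^\beta$, and the term with $\rho_j\le x<2\rho_j$ is at least $x^\beta/4$. Take $q=|p|$ and $\beta=\min(q,1)$, and define
$$\Psi_t=\frac{\varepsilon^{q-\beta}}J\sum_j\rho_j^\beta A_t(A_t+\rho_jI)^{-1}.$$
By (2),
$$\Psi_t\preceq A_t^q\preceq K\Psi_t,\qquad K=4J(3/\varepsilon)^{q-\beta}.\tag{3}$$
Minimizing in an eigenbasis of $A_t$ shows that $x^T\Psi_tx=\min_z\mathcal Q_t(x,z)$, where $z=(z_0,\dots,z_{J-1})$ and
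$$\mathcal Q_t(x,z)=\frac{\varepsilon^{q-\beta}}J\sum_j\rho_j^{\beta-1}\big(z_j^TA_tz_j+\rho_j\|x-z_j\|^2\big).$$
The matrix of $\mathcal Q_t$ has $O(Jm)$ nonzeros and nonpositive off-diagonal entries. It is tame, because each bracket is at least $\varepsilon(\|z_j\|^2+\|x-z_j\|^2)$.

*Case $p>0$.* Here $q-\beta=\delta$. Put $Z_s=sI+\frac1T\sum_t\Psi_t$. By (3), $Z_s\preceq S_p+sI\preceq KZ_s$. The vector $Z_s^{-1}v$ is the $x$-part of the minimizer of
$$s\|x\|^2+\frac1T\sum_t\mathcal Q_t(x,z^{(t)})-2v^Tx .$$
This is a tame Stieltjes system, so Lemma 2 applies.

*Case $p<0$ and $T=2$.* Again $q-\beta=\delta$. Put $Z_s=sI+\frac12(\Psi_1^{-1}+\Psi_2^{-1})$. Inverting (3) gives $Z_s/K\preceq S_p+sI\preceq Z_s$. Minimize
$$2\mathcal Q_1(x_1,z^{(1)})+2\mathcal Q_2(x_2,z^{(2)})+\frac1s\|x_1-x_2-v\|^2 .$$
Because $x_1$ and $x_2$ enter the last term with opposite signs, this is again a tame Stieltjes system. At the minimizer, $w=(v-x_1+x_2)/s$ satisfies $2\Psi_1x_1=w$ and $2\Psi_2x_2=-w$. Therefore $Z_sw=v$.

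*Case $p<0$ and $T\ge3$.* Here $\delta=q$. Since $3^pI\preceq S_p\preceq\varepsilon^pI$, the matrix $Z_s=(3^p+s)I$ is within a factor $(3/\varepsilon)^q$ of $S_p+sI$.

By Lemma 1(b), $\log L_p=p^{-1}\log S_p$ can now be applied in time $m\varepsilon^{-\delta/2}$.

**Step 3.** Apply Lemma 1(c) to $X=L_p$. The lemmas are nested a bounded number of times, so all required accuracies remain polynomial. ∎

**Layers without a shift.** For $0<p\le1$, removing the shift changes $S_p$ by at most $\varepsilon^p$ in norm. The function $(1+\lambda x^{1/p})^{-1}$ is $O(\lambda)$-Lipschitz on $[0,3]$, and hence also on symmetric matrices in the Frobenius norm. So $f$ changes by $O(\lambda\sqrt n\,\varepsilon^p\|Y\|)$, and the unshifted problem is solved in time $\tilde O(m)$ for polynomial $\lambda$. For $p>1$, the proof of Lemma 5(b) also holds with $\varepsilon=0<\theta$, so the unshifted problem remains hard.

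## C Encoding a Linear System in a Kernel

For a 0/1 matrix $F$ with row sums $r_i$ and column sums $d_j$, write $\hat F_{ij}=F_{ij}/\sqrt{r_id_j}$.

**Lemma 6.** *There are absolute constants $c_0,C>0$ with the following property. Let $M$ and $\kappa$ be as in SLS, let $0<\|M^{-1}b\|\le1$ and $\eta\in(0,1)$, and put $\ell=\log(4N\kappa/\eta)$. In time $O(N\ell)$ one can construct a 0/1 matrix $F$ with $O(N\ell)$ columns, numbered from $0$, such that:*

1. *all $r_i$ and $d_j$ lie between $1$ and $5$;*
2. *$\ker\hat F$ is spanned by a unit vector $\zeta$ with $\zeta_0\ge c_0$;*
3. *$\|\hat Fx\|\ge\sigma\|x\|$ for all $x\perp\zeta$, where $\sigma=1/(\kappa\ell^C)$;*
4. *the vector $\big((\zeta_j/\zeta_0)\sqrt{d_0/d_j}\big)_{j=1}^N$ is within $\eta$ of $M^{-1}b$.*

*Proof.* We build a homogeneous system with unknowns $x_0,x_1,\dots,x_N$ and auxiliary unknowns. Its *square part* is its matrix without the column of $x_0$. Write $x=(x_1,\dots,x_N)$.

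*Distributing the right-hand side.* Take a balanced binary tree with leaves $1,\dots,N$ and $h=O(\ell)$ levels. Let $\omega_\nu$ be the norm of the part of $b$ below the vertex $\nu$, and let $\nu^-$ be the parent of $\nu$. With the convention $0/0=0$, impose
$$u_{\rm root}=\frac{\|b\|}hx_0,\qquad u_\nu=\frac{\omega_\nu}{\omega_{\nu^-}}u_{\nu^-},\qquad\frac1h(Mx)_i=\operatorname{sign}(b_i)\,u_i .$$
For $x_0=1$ the solution is $u=\omega/h$ and $x=M^{-1}b$. Since $\|b\|\le1$, both vectors have norm at most $1$. All coefficients lie in $[-1,1]$. Each equation has at most four terms, and each unknown occurs in at most three equations.

The square part is block triangular, with diagonal blocks $M/h$ and $I-\mathcal N$. The columns of $\mathcal N$ have disjoint supports and norm at most $1$, and $\mathcal N^h=0$. Hence $\|(I-\mathcal N)^{-1}\|\le h$, and the square part has an inverse of norm $O(\kappa h^2)$.

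*Making the coefficients $0$ or $\pm1$.* Round all coefficients toward zero, keeping $B$ binary digits. This perturbs the matrix by at most $4\cdot2^{-B}$ in norm. For a suitable $B=O(\ell)$, the norm of the inverse at most doubles, and the solution with $x_0=1$ moves by at most $\eta$.

Now consider a term $\pm\big(\sum_{i=0}^B\alpha_i2^{-i}\big)w$, where $w$ is an unknown and $\alpha_i\in\{0,1\}$. Replace it by $\pm z_0$, and add new unknowns and equations
$$y_0=w,\qquad y_i+y_i'=y_{i-1},\quad y_i=y_i'\quad(1\le i\le B),\qquad z_i=z_{i+1}+\alpha_iy_i\quad(0\le i\le B),$$
where $z_{B+1}=0$. These force $y_i=y_i'=2^{-i}w$ and $|z_i|\le2^{1-i}|w|$, and $\pm z_0$ equals the replaced term. Do this for every term.

The block of new equations and new unknowns has an inverse of norm $O(B)$, by forward substitution for $y,y'$ and backward substitution for $z$. Eliminating it returns the rounded system. By Lemma 3, the new square part has an inverse of norm $\kappa\ell^{O(1)}$. The new matrix $F'$ has entries $0,\pm1$, with at most four nonzeros per row and column. Its kernel is spanned by a vector $\xi$ with $\xi_0=1$. By the geometric decay above, $\|\xi\|=O(1)$.

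*Removing signs.* Write $F'=F_+-F_-$ with 0/1 matrices of disjoint support, and put
$$F=\begin{pmatrix}F_+&F_-\\I&I\end{pmatrix}.$$
The equation $F(w,w')=(v,v')$ is equivalent to $w'=v'-w$ and $F'w=v-F_-v'$. Thus $F$ has a right inverse of norm $\kappa\ell^{O(1)}$, and its kernel is spanned by $(\xi,-\xi)$. Property 1 holds by construction. So $\hat F$ also has a right inverse of norm $\kappa\ell^{O(1)}$, which gives property 3. Its kernel is spanned by $\operatorname{diag}(d_j)^{1/2}(\xi,-\xi)$, which gives properties 2 and 4. ∎

## D Proof of Theorem 2

Take $F$ from Lemma 6, and let $\Omega$ be the set of positions $(i,j)$ of its ones. Define matrices $U$ and $V$ with rows indexed by $\Omega$ by
$$U_{(i,j),i}=r_i^{-1/2},\qquad V_{(i,j),j}=d_j^{-1/2},$$
with all other entries zero. Then $U^TU=I$, $V^TV=I$ and $U^TV=\hat F$.

**Two kinds of layers.** Let $X$ be $U$ or $V$. The supports of its columns partition $\Omega$. Putting an unweighted clique with loops on each support gives a graph with normalized Laplacian $I-XX^T$.

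For the second kind, let $0<\theta\le1/2$. For each support, of size $k$ say, add a new node, its *center*, joined to the support by edges of weight $1$. Put a loop of weight $(1-\theta)/\theta$ on each node of the support, and a loop of weight $k\theta/(1-\theta)$ on the center. The degrees are $1/\theta$ and $k/(1-\theta)$. The normalized Laplacian of this *star layer of $X$* is therefore
$$\begin{pmatrix}\theta I&-\sqrt{\theta(1-\theta)}\,X\\-\sqrt{\theta(1-\theta)}\,X^T&(1-\theta)I\end{pmatrix}=R_XR_X^T+\theta\begin{pmatrix}I-XX^T&0\\0&0\end{pmatrix},\qquad R_X=\begin{pmatrix}-\sqrt\theta\,X\\\sqrt{1-\theta}\,I\end{pmatrix}.$$
The matrix $R_X$ has orthonormal columns, and the two summands have orthogonal ranges. Hence the spectrum lies in $\{0,\theta,1\}$, and $R_XR_X^T$ projects onto the eigenspace for $1$.

**The three constructions.** In each case we define the $H_t$ and a matrix $\iota$ with orthonormal columns, and we apply Lemma 4 with $Q=\iota\iota^T$. If more layers are needed, we repeat the last one. This does not change $\ker G$ and only increases $G$.

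*Case 1: $p>1$.* Let $H_1$ be the Laplacian of the star layer of $U$. Let $H_2=\operatorname{diag}(I-VV^T,I)$ and $\iota=\binom V0$. With $P=R_UR_U^T$ we have $\Pi_1+\Pi_2=P+I-Q$ and $\|P\iota x\|=\sqrt\theta\,\|\hat Fx\|$. So we may take $g=\theta\sigma^2/5$.

*Case 2: $p<-1$ and $T=2$.* Let $H_1$ be the Laplacian of the star layer of $V$. Let $H_2=\operatorname{diag}(I-UU^T,I)$ and $\iota=R_V$. With $P=\operatorname{diag}(UU^T,0)$ we have $(I-\Pi_1)+(I-\Pi_2)=P+I-Q$ and $\|P\iota x\|=\sqrt\theta\,\|\hat Fx\|$. Again $g=\theta\sigma^2/5$.

*Case 3: $p<0$ and $T\ge3$.* The nodes are two copies $\Omega,\Omega'$ of $\Omega$, and $\theta=0$. Let $\pi$ permute cyclically the positions within each column of $F$. The layers are unions of cliques with loops:

- layer 1 has a clique on each row of $F$, in each copy;
- layer 2 has the cliques $\{e,e'\}$ for $e\in\Omega$;
- layer 3 has the cliques $\{e,\pi(e)'\}$ for $e\in\Omega$.

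Each $P_t=I-H_t$ is a projector, equal to $I-\Pi_t$. The kernel of $P_2+P_3$ consists of the vectors $(z,-z)$ with $z$ constant on each column of $F$. This is the range of $\iota=2^{-1/2}\binom V{-V}$. The matrix $P_2+P_3$ is block diagonal over the columns of $F$, with at most five types of blocks. Hence $P_2+P_3\succeq c_1(I-Q)$ for an absolute constant $c_1\in(0,1]$. Finally $\|P_1\iota x\|=\|\hat Fx\|$, so Lemma 4 with $P=P_1$ gives $g=c_1\sigma^2/5$.

In all three cases, Lemma 5 applies with $\Pi=\iota\zeta\zeta^T\iota^T$. Moreover, for each column $j$ of $F$ there is a node $v_j$ with $\iota^Te_{v_j}=\chi_je_j$ and $1/\sqrt{10}\le\chi_j\le1$. It is a position in column $j$ in Cases 1 and 3, and the center of column $j$ in Case 2. Thus
$$\iota^T\Pi e_{v_0}=\chi_0\zeta_0\,\zeta .\tag{4}$$

**Realizing $H_2$ by a graph.** In Cases 1 and 2, the identity block of $H_2$ is not itself a normalized Laplacian. We therefore take two copies of the node set, with the same stars and cliques on both. In layer 2 we join each center to its twin by a clique of size two with loops. All Laplacians commute with exchanging the copies, and they act as the $H_t$ on vectors $(z,-z)$. So if $(f',f'')$ solves (1) for $Y=(e_{v_0},0)$, then $f'-f''=\Phi e_{v_0}$.

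The layers now have the properties listed in the theorem, and $m=O(N\ell)$. All their Laplacians have spectrum in $[0,1]$, so $I+L_p$ has condition number at most $(2+\varepsilon)/(1+\varepsilon)\le2$.

**Choosing the shift.** Take $\theta=\varepsilon\le1/2$ in Cases 1 and 2, and take $\lambda$ as in Lemma 5. The quantity $(\varepsilon+\theta)(T/g)^{1/|p|}$ controls the error in both parts of that lemma. In all three cases,
$$(\varepsilon+\theta)(T/g)^{1/|p|}=O\big((\varepsilon^\delta/\sigma^2)^{1/|p|}\big).\tag{5}$$
Set $\varepsilon^\delta=c\sigma^2$ with a small constant $c=c(p,T)$. Then $\varepsilon^{-\delta/2}=\tilde O(\kappa)$, and the error in Lemma 5 is at most $\tau_0$.

One call with accuracy $\tau_0$ now gives the vector (4) with error $O(\tau_0)$. By properties 2 and 4 of Lemma 6, it gives $M^{-1}b$ with error $\eta+O(\tau_0)$, where the implied constant is absolute. Choose $\eta$ and $\tau_0$ so that this error is at most $1/10$.

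**From constant accuracy to high accuracy.** So far we have assumed $\|M^{-1}b\|\le1$. Given any $r\ne0$, run the procedure on $b_j=2^jr/(\kappa\|r\|)$ for $j=0,1,\dots$, and stop at the first estimate of norm at least $2/5$.

The assumption holds for $b_0$. If we do not stop at $j$, then $\|M^{-1}b_j\|<1/2$, so it holds for $b_{j+1}$. Since $\|M^{-1}b_j\|\ge2^j/\kappa$, we stop after at most $1+\log_2\kappa$ calls. At that point $\|M^{-1}b_j\|\ge3/10$, so we obtain $M^{-1}r$ with relative error at most $1/3$.

Applying this to the residual $r=b-M\tilde x$ of the current approximation reduces its error by a factor of three. Hence $O(\log(1/\tau))$ rounds solve SLS. ∎

If the solver succeeds only with probability $2/3$, repeat each call $\tilde O(1)$ times and keep an answer close to a majority of the answers. This changes $\tau_0$ by a constant factor. Loops can be avoided at the price of labeling two nodes: replace each $W^{(t)}$ by $\left(\begin{smallmatrix}0&W^{(t)}\\W^{(t)}&0\end{smallmatrix}\right)$, which acts as $W^{(t)}$ on vectors $(z,z)$.

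## E Proof of Corollary 1

The first item follows from Theorem 1. The third item and the "only if" part of the second follow from Theorem 2.

Conversely, suppose that SLS can be solved in time $\tilde O(N^a)$. Write $p=k+\beta$ with $k\in\mathbb Z$ and $\beta\in(0,1]$. By (2), the matrix
$$Z_s=sI+\frac1{TJ}\sum_{t,j}\rho_j^\beta(A_t+\rho_jI)^{-1}A_t^{k+1}$$
satisfies $Z_s\preceq S_p+sI\preceq4JZ_s$.

To solve $Z_sw=v$, introduce as unknowns the vectors $A_t^iw$ for nonzero integers $i$ from $0$ to $k+1$, and the vectors $(A_t+\rho_jI)^{-1}A_t^{k+1}w$. Each is tied to its predecessor by one sparse block equation. The auxiliary block is block triangular, with a bounded number of levels and tame diagonal blocks. By Lemma 3, the whole system has polynomial condition number, and it has $\tilde O(m)$ nonzeros.

After the normalization of Section 3, this shows that $Z_s^{-1}$ can be applied in time $m^a$. Use this preconditioner in Step 2 of Appendix B. ∎

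## F Proof of Corollary 2

Use the layers of Case 2, repeating the second one if $T>2$. Take $\theta$ to be a small absolute constant, so that $g=\theta\sigma^2/5$. Choose $|p|=\lceil C'\log^2(T/g)\rceil$ and put $u=\log(T/g)/|p|$. Then $u\le(C'|p|)^{-1/2}$ and $1+\varepsilon=O(\sqrt{|p|})$. Hence $(1+\varepsilon)u\le\theta$ for a large constant $C'$, and in Lemma 5(a)
$$\Delta=\theta e^u+\varepsilon(e^u-1)\le4\theta .$$
A call with accuracy $\tau=\theta/(1+\varepsilon)^2$ therefore gives (4) with error $O(\theta)$. The rest of the proof of Theorem 2 is unchanged. Both $|p|$ and $1/\tau$ are polylogarithmic in $N\kappa$, so each call takes time $\tilde O(N)$. ∎

## G Proof of Corollary 3

Use the doubled graphs of Cases 1 and 2, or two disjoint copies of the graph of Case 3. Give $v_0$ class 1 in the first copy and class 2 in the second. On the first copy, the difference of the two score vectors is $\Phi e_{v_0}$.

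Let $\eta$ be a small constant multiple of $N^{-1/2}$. By (5), we can make the error in Lemma 5 at most $\eta$ while keeping $1/\varepsilon$ polynomial in $N\kappa$. Assume $0<\|M^{-1}b\|\le1$. By Lemmas 5 and 6 and by (4), the score difference at $v_j$, for $1\le j\le N$, equals
$$\chi'_j\,(M^{-1}b)_j+O(\eta).$$
Here $|\chi'_j|$ is bounded below by an absolute constant, and $\chi'_j$ has the sign of $p$. With margin $\eta$, the predicted classes therefore reveal the sign of every entry of $M^{-1}b$ of absolute value at least $1/(4\sqrt N)$.

We now bisect all coordinates at once. For a general $b$, suppose $\|M^{-1}b-\tilde x\|_\infty\le\rho$. This holds initially with $\tilde x=0$ and $\rho=\kappa\|b\|$. Unless the residual vanishes, query the right-hand side $(b-M\tilde x)/(\rho\sqrt N)$, and move every coordinate of $\tilde x$ by $\rho/2$ in the reported direction. A coordinate with error at least $\rho/4$ moves in the correct direction and ends with error at most $\rho/2$. Every other coordinate ends with error at most $3\rho/4$. Since $\|M^{-1}b\|\ge\|b\|$, we solve SLS to accuracy $\tau$ in $O(\log(N\kappa/\tau))$ rounds. ∎
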